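# A Short Proof of the Information-Theoretic Criterion for Cross-modal Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal knowledge distillation trains a student with the help of a teacher that reads a different input. Xie, Xu and Sanguinetti gave a sufficient condition for this to help in a jointly Gaussian model: the student's representation should share more information with the teacher's than with the label. Their proof uses a high-dimensional limit theorem for least squares, a small-weight expansion and an inequality among three correlations. We give a short, self-contained proof that uses none of these. The information condition makes the teacher's output a less noisy regression target than the label. Mixing in the teacher therefore removes variance at first order and adds squared bias only at second order. The only limit theorem needed is the law of large numbers. The proof also drops one hypothesis and gives an explicit range of useful distillation weights.

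## 1 Introduction

Knowledge distillation (KD) fits a student model to the outputs of a teacher as well as to the labels (Hinton et al., 2015). In cross-modal KD, the teacher reads an input that the student never sees. Such a teacher can help or hurt, and one would like to know which before training.

Xie, Xu and Sanguinetti (2025) proposed a test, the Cross-modal Complementarity Hypothesis (CCH). It predicts a gain when the teacher–student mutual information is larger than the student–label mutual information. Their main theorem confirms this for Gaussian linear regression with small distillation weight.

Their proof starts from an asymptotic description of least squares due to Chang et al. (2021), whose analysis rests on the convex Gaussian min–max theorem. It then expands the risk in the covariance blocks, linearizes in the distillation weight, and determines the sign of the linear term by comparing three correlation coefficients.

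We read the hypothesis as a statement about noise. For Gaussian variables with mutual information $I$, the number $e^{-2I}$ is the fraction of the variance of one that the other leaves unexplained. The CCH then compares two residual variances, and convexity of the square turns this into a comparison of risks. This paper contributes:

- A proof of the CCH theorem from elementary Gaussian facts, contained entirely in Appendix A.
- A stronger statement at no extra cost, with an explicit range of weights and no assumption on the sign of the teacher–label covariance.
- Two examples that show how the word "asymptotically" in the theorem has to be read.

## 2 Related work

### 2.1 Unimodal KD

Menon et al. (2021) explain distillation as a trade between bias and variance: teacher outputs can be less noisy than labels, but may be systematically wrong. Our proof shows that the CCH theorem is an instance of this trade.

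### 2.2 Cross-modal KD

**Privileged information.** Lopez-Paz et al. (2016) connected distillation with learning from inputs available only during training. In linear models, Yang et al. (2022) traced the benefit to a reduction in estimation variance. Karlsson et al. (2021) observed that a distilled least-squares student is a convex combination of two estimators, a fact we also use.

**Exact risk formulas.** Apart from Xie et al. (2025), the closest works are two exact calculations of the mean risk. Sudjianto and Burakov (2026, Proposition 3.3) compute it for mixed label and teacher supervision under Gaussian design, using the mean of an inverse Wishart matrix. Jo and Um (2026, Proposition 1) compute it conditionally on the design, for any student that is linear in its targets.

Both formulas express the gain through the covariance between the label and teacher residuals. To obtain the CCH theorem from either, one must still connect that covariance to mutual information and prove that the random risk concentrates. Our proof needs neither this covariance nor any moment of a random matrix. To our knowledge, the original argument is the only earlier proof of the theorem itself.

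**Theoretical foundations.** Our tools are classical. The multivariate $t$ law of regression coefficients under Gaussian design appears in Kshirsagar (1961). We prove it in a few lines (Lemma 1), using the partial regression idea of Frisch and Waugh (1933). The formula for Gaussian mutual information is in Cover and Thomas (2006). The reduction of distillation to regression on a mixed target is also the first step of Xie et al. What we add is the comparison of residual variances, and the observation that with it these tools suffice.

## 3 The Cross-modal Complementarity Hypothesis

We use the model of Xie et al. The teacher input $x_1\in\mathbb R^p$, the student input $x_2\in\mathbb R^p$ and the label $y\in\mathbb R$ are centered and jointly Gaussian. Their covariance blocks $\Sigma_{ij}$, $1\le i,j\le3$, have bounded operator norm, and $\Sigma_{22}$ is invertible. There are $n$ independent samples, with $n,p\to\infty$ and $n/p\to\kappa$. The teacher weight $w_1$ is deterministic and has bounded norm. It may depend on $n$, as may the covariance.

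For $\lambda\ge0$, the student and its excess risk are

$$
\hat w=\arg\min_w\sum_{i=1}^n\Big[(y_i-w^Tx_{2i})^2+\lambda\,(w_1^Tx_{1i}-w^Tx_{2i})^2\Big],
\tag{1}
$$

$$
R(\lambda,w_1)=\mathbb E_{x_2,y}\big[(y-\hat w^Tx_2)^2\big]-\sigma^2,
\qquad \sigma^2=\operatorname{Var}(y\mid x_2).
$$

The baseline is $R_0=R(0,w_1)$. With $w^*=\Sigma_{22}^{-1}\Sigma_{23}$, write

$$
t=w_1^Tx_1,\qquad s=(w^*)^Tx_2,\qquad I_{TS}=I(t;s),\qquad I_{SL}=I(s;y),\qquad \alpha=\frac{\lambda}{1+\lambda}.
$$

The risk depends on the training sample, so it is random. Xie et al. compare risks through a deterministic equivalent, which in our notation is

$$
\bar R(\lambda,w_1)=\alpha^2\operatorname{Var}\big(\mathbb E[t-y\mid x_2]\big)+\frac{\operatorname{Var}\big((1-\alpha)y+\alpha t\mid x_2\big)}{\kappa-1}.
\tag{2}
$$

Accordingly, "$R(\lambda,w_1)<R_0$ asymptotically" means two things: $R-\bar R\to0$ in probability at both $\lambda$ and $0$, and $\bar R(\lambda,w_1)<\bar R(0,w_1)$. We prove both.

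**Theorem 1.** *Let $\kappa>1$, $w_1^T\Sigma_{11}w_1\le\Sigma_{33}$ and $I_{TS}>I_{SL}$. Put*

$$
\gamma=e^{-2I_{SL}}-e^{-2I_{TS}}>0,\qquad \lambda_0=\frac{\gamma}{4(\kappa-1)}.
$$

*Then $R(\lambda,w_1)<R_0$ asymptotically for every $0<\lambda\le\lambda_0$. If moreover $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$, then*

$$
\mathbb P\left(R(\lambda,w_1)<R_0\ \text{ for all }\ 0<\lambda\le\frac{\gamma_0}{4(\kappa-1)}\right)\to1 .
$$

The first assertion contains Theorem 1 of Xie et al., which also assumes $w_1^T\Sigma_{13}\ge0$ and leaves the range of $\lambda$ unspecified.

The mechanism is the chain

$$
\operatorname{Var}(t\mid x_2)\le\operatorname{Var}(t\mid s)=\operatorname{Var}(t)\,e^{-2I_{TS}}<\operatorname{Var}(y)\,e^{-2I_{SL}}=\operatorname{Var}(y\mid x_2).
$$

By convexity, the second term of (2) falls by at least a positive multiple of $\alpha$, while the first term is of order $\alpha^2$. Appendix A gives the full proof.

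## 4 Examples

These examples concern the scope of the theorem and play no part in its proof. In both, $x_2\sim\mathcal N(0,I_p)$, $w^*$ is the first basis vector, and $y=s+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$.

Let $u$ be the error $\hat w-w^*$ at $\lambda=0$, so that $R_0=\|u\|^2$. By Lemma 1, $\|u\|^2\to\sigma^2/(\kappa-1)$ in probability, and $\sqrt n\,u_1$ has a nondegenerate normal limit.

### 4.1 A negatively correlated teacher

Take $\sigma^2=4$ and $t=-s+(1-\delta)\varepsilon$ with $0<\delta\le3/4$. Here $t$ is the first coordinate of $x_1$, and the other coordinates are independent standard normals. Then

$$
\operatorname{Var}(t)=1+4(1-\delta)^2<5=\Sigma_{33},\qquad
\mathbb E[ty]=3-4\delta\ge0,\qquad
\gamma=\frac1{\operatorname{Var}(t)}-\frac15>0.
$$

All the original hypotheses hold, yet $t$ and $s$ are negatively correlated. The original proof passes from $I_{TS}>I_{SL}$ to $\operatorname{corr}(t,s)>\operatorname{corr}(s,y)$, so it does not cover this case. Ours does, because variances do not see the sign.

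The same example shows that a statement with probability tending to one needs a lower bound on $\gamma$. Here $\hat w-w^*=u-\alpha(2w^*+\delta u)$, so

$$
R(\lambda,w_1)-R_0\ge-2\alpha\big(2u_1+\delta\|u\|^2\big).
$$

Take $\delta=n^{-1/2}$, so that $\gamma$ is of order $n^{-1/2}$. Then $\sqrt n\,(2u_1+\delta\|u\|^2)$ has a nondegenerate normal limit. With probability bounded away from zero, every $\lambda>0$ therefore hurts. Appendix B shows that this cannot happen when $\sqrt n\,\gamma\to\infty$.

### 4.2 A teacher chosen from the student's sample

The theorem concerns a given teacher. In their appendix, Xie et al. state the convergence $R-\bar R\to0$ with a supremum over bounded $w_1$ inside the probability. That version is not needed for a given teacher, and it is false.

Take $x_1=x_2$, $\sigma^2=1$ and $\kappa=9$, and evaluate all quantities at $w_1=w^*+2u$. In probability,

$$
w_1^T\Sigma_{11}w_1\to\tfrac32<2=\Sigma_{33},\qquad w_1^T\Sigma_{13}\to1,\qquad\gamma\to\tfrac12-\tfrac13>0.
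$$

However, $\hat w-w^*=(1+\alpha)u$, so every $\lambda>0$ hurts. Moreover,

$$
R(\lambda,w_1)-\bar R(\lambda,w_1)\to\frac{(1+\alpha)^2-4\alpha^2-(1-\alpha)^2}{8}=\frac{\alpha(1-\alpha)}2>0 .
$$

## 5 Conclusion

In the Gaussian model, the CCH holds because a teacher that satisfies it, and whose variance is at most that of the label, is a less noisy target than the label. One use of convexity turns this into a lower risk. The risk itself has an exact law built from a Gaussian vector and a chi-squared variable, so its limit follows from the law of large numbers.

## Appendix A. Theoretical analysis

Write $X^+=(X^TX)^{-1}X^T$ for the least-squares map. We first prove the classical lemma, and then a quantitative form of Theorem 1.

**Lemma 1.** *Let $n\ge p$, and let all entries of $X\in\mathbb R^{n\times p}$ and $g\in\mathbb R^n$ be independent standard normals. Then $X^+g$ has the law of $z/\sqrt Q$, where $z\sim\mathcal N(0,I_p)$ and $Q\sim\chi^2_{n-p+1}$ are independent.*

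*Proof.* Both laws are rotation invariant, the first because $(XO)^+=O^TX^+$ for orthogonal $O$. A law is determined by its one-dimensional projections, so it suffices to compare first coordinates.

Let $r$ be the component of the first column of $X$ orthogonal to the other $p-1$ columns. Conditioning on those columns shows that $\|r\|^2\sim\chi^2_{n-p+1}$. Since $r$ lies in the column space of $X$ and $r^TX=(\|r\|^2,0,\dots,0)$,

$$
r^Tg=r^TXX^+g=\|r\|^2\,(X^+g)_1 .
$$

Given $X$, the coordinate $(X^+g)_1$ is therefore $\mathcal N(0,1/\|r\|^2)$. Hence it has the law of $z_1/\sqrt Q$. ∎

**Theorem 2.** *Let $\kappa>1$, $w_1^T\Sigma_{11}w_1\le\Sigma_{33}$ and $I_{TS}>I_{SL}$. For any deterministic $\lambda\ge0$, possibly depending on $n$, we have $R(\lambda,w_1)-\bar R(\lambda,w_1)\to0$ in probability, and*

$$
\bar R(\lambda,w_1)-\bar R(0,w_1)\le4\,\Sigma_{33}\,\alpha(\alpha-\lambda_0).
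\tag{3}
$$

*Proof.* Dividing $y$ and $t$ by $\sqrt{\Sigma_{33}}$ preserves mutual information and divides all risks by the bounded number $\Sigma_{33}$. So assume $\operatorname{Var}(t)\le\operatorname{Var}(y)=1$. Regress both variables on $x=\Sigma_{22}^{-1/2}x_2\sim\mathcal N(0,I_p)$:

$$
y=\theta_y^Tx+\varepsilon,\qquad t=\theta_t^Tx+\eta .
$$

The Gaussian pair $(\varepsilon,\eta)$ is independent of $x$, and $\theta_y^Tx=s$. Both coefficient vectors have norm at most $1$, so $b=\theta_t-\theta_y$ satisfies $\|b\|\le2$.

*Step 1: the mixed target is less noisy.* For jointly Gaussian scalars $a$ and $s$, the standard formula for mutual information reads $\operatorname{Var}(a\mid s)=\operatorname{Var}(a)\,e^{-2I(a;s)}$, with $e^{-\infty}=0$. Since $s$ is a function of $x$, it cannot predict $t$ better than $x$ does. Thus

$$
\mathbb E\varepsilon^2=\operatorname{Var}(y\mid s)=e^{-2I_{SL}}=\sigma^2,
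\qquad
\mathbb E\eta^2\le\operatorname{Var}(t\mid s)\le e^{-2I_{TS}}=\sigma^2-\gamma .
$$

By convexity of the square,

$$
\nu^2:=\mathbb E\big[((1-\alpha)\varepsilon+\alpha\eta)^2\big]\le\sigma^2-\alpha\gamma .
$$

Definition (2) says that $\bar R(\lambda,w_1)=\alpha^2\|b\|^2+\nu^2/(\kappa-1)$. Therefore

$$
\bar R(\lambda,w_1)-\bar R(0,w_1)\le4\alpha^2-\frac{\alpha\gamma}{\kappa-1},
$$

which is (3).

*Step 2: the risk converges.* Let $X$ have rows $(\Sigma_{22}^{-1/2}x_{2i})^T$. The normal equations of (1) are those of least squares with target

$$
(1-\alpha)y+\alpha t=(\theta_y+\alpha b)^Tx+(1-\alpha)\varepsilon+\alpha\eta .
$$

Hence $\Sigma_{22}^{1/2}\hat w-\theta_y=\alpha b+X^+\xi$, where $\xi\sim\mathcal N(0,\nu^2I_n)$ is independent of $X$. The excess risk is the squared norm of this vector. By Lemma 1,

$$
R(\lambda,w_1)\overset d=\alpha^2\|b\|^2+2\alpha\nu\,\frac{b^Tz}{\sqrt Q}+\nu^2\,\frac{\|z\|^2}{Q}.
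\tag{4}
$$

The law of large numbers gives $\|z\|^2/p\to1$ and $Q/p\to\kappa-1$ in probability. Also $\nu\le1$ and $\operatorname{Var}(b^Tz)\le4$. So the middle term of (4) tends to zero in probability, and the last is $\nu^2/(\kappa-1)+o_P(1)$. ∎

*Proof of Theorem 1.* If $0<\lambda\le\lambda_0$, then $0<\alpha<\lambda_0$, so the right side of (3) is negative. This proves the first assertion.

For the second, normalize $\Sigma_{33}=1$ and fix $\lambda=\gamma_0/(4(\kappa-1))$. The right side of (3) is then at most the negative constant $4\alpha(\alpha-\lambda)$, so $R(\lambda,w_1)<R_0$ with probability tending to one. For each sample, $\hat w$ is affine in $\alpha$, so the risk is convex in $\alpha$. The strict inequality therefore extends to all smaller positive weights. ∎

## Appendix B. Further consequences

None of the following is needed for Theorem 1. We keep the notation of Appendix A.

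**Finite samples.** Assume the variance and information hypotheses of Theorem 1, and let $n\ge p+2$. Since $\mathbb E[1/Q]=1/(n-p-1)$, taking means in (4) gives

$$
\mathbb E\,R(\lambda,w_1)=\alpha^2\|b\|^2+\frac{p\,\nu^2}{n-p-1},
$$

which is the formula of Sudjianto and Burakov (2026). Step 1 then yields $\mathbb E\,R(\lambda,w_1)<\mathbb E\,R_0$ for all $0<\lambda\le\gamma p/(4(n-p-1))$.

**Vanishing gaps.** Under the hypotheses of Theorem 2, suppose only that $\sqrt n\,\gamma\to\infty$. Then, with probability tending to one, $R(\lambda,w_1)<R_0$ for all $0<\lambda\le\lambda_0/2$.

To see this, normalize $\Sigma_{33}=1$. Let $u$ and $v$ be the images under $X^+$ of the noise vectors $(\varepsilon_i)$ and $(\eta_i)$. Convexity gives $R(\lambda,w_1)\le(1-\alpha)\|u+\alpha b\|^2+\alpha\|v+\alpha b\|^2$, so

$$
\frac{R(\lambda,w_1)-R_0}{\alpha}\le4\alpha+\|v\|^2-\|u\|^2+2|b^Tu|+2|b^Tv| .
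$$

Apply Lemma 1 to $u$ and $v$ separately, and Chebyshev's inequality to $\|z\|^2$, $Q$ and $b^Tz$. For $\lambda\le\lambda_0/2$, the right side is at most

$$
\frac{\gamma}{2(\kappa-1)}-\frac{p\,\gamma}{n-p+1}+O_P(n^{-1/2}),
$$

with an error term that does not depend on $\lambda$. This is negative with probability tending to one. By Section 4.1, the rate $n^{-1/2}$ cannot be improved.

**Comparison with the zero teacher.** The appendix of Xie et al. also asserts that, for almost every $\lambda$, some teacher does better than $w_1=0$. Step 2 needs only bounded $b$ and $\nu$, so (2) is the deterministic equivalent for every bounded teacher. For $\lambda>0$ it is a convex quadratic in $w_1$, with gradient at the origin

$$
2\alpha(1-\alpha)\left[\frac{\Sigma_{13}-\Sigma_{12}w^*}{\kappa-1}-\lambda\,\Sigma_{12}w^*\right].
$$

Unless $\Sigma_{13}=\Sigma_{12}w^*=0$, this gradient vanishes for at most one $\lambda>0$. For every other $\lambda>0$, a small step against it gives $\bar R(\lambda,w_1)<\bar R(\lambda,0)$. In the excluded case $w_1=0$ is a minimizer, so the exclusion is necessary.
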